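# Liftings without spurious second order points for almost all smooth bounded generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower level duality turns a generalized semi-infinite program (GSIP) with convex lower level into a smooth finite problem. We show that, for almost all data, exact and well behaved liftings exist without convexity. We consider $C^\infty$ constraints with bounded feasible set and bounded index sets, and "almost all" refers to perturbations by polynomials of a fixed, sufficiently large degree. If the lower level satisfies the linear independence constraint qualification at the active indices, the feasible set is a smooth image of a compact manifold such that, for every objective, all second order stationary points of the lifted problem are mapped to Karush-Kuhn-Tucker (KKT) points. After almost any linear perturbation of the objective they are exactly the preimages of the local minimizers. Without a lower level constraint qualification, the statement on KKT points holds for the closure of the feasible set, with a possibly noncompact manifold. Examples show that neither genericity nor second order information can be dispensed with. The results are existence theorems and give no bound on the size of the lifting.

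**Keywords** Semi-infinite optimization · Nonconvex lower level · Lifting approach · Second order stationarity · Versal unfolding

## 1 Introduction

We study generalized semi-infinite programs

$$\min_x f(x)\quad\text{s.t.}\quad x\in M \tag{GSIP}$$

with

$$M=\{x\in X\mid g(x,y)\le0\text{ for all }y\in Y(x)\},\qquad Y(x)=\{y\in B\mid v_\ell(x,y)\le0,\ 1\le\ell\le s\}.$$

The closed balls $X\subset\mathbb R^n$ and $B\subset\mathbb R^m$ only serve to localize the problem. The functions $g$ and $v_\ell$ are smooth, meaning $C^\infty$, on $\mathbb R^n\times\mathbb R^m$, and $f$ is $C^2$. No convexity is assumed.

The question is whether GSIP can be replaced by one smooth finite problem which is nondegenerate, and whose local solution does not lead to points that are meaningless for GSIP.

### 1.1 Existing approaches

For convex lower levels, Stein and Still [19] lift GSIP to a program with complementarity constraints. Diehl, Houska, Stein and Steuermann [3] remove the complementarity by Wolfe duality. They prove that their lifted problem satisfies the linear independence constraint qualification (LICQ) at a minimizer, provided that lower level LICQ, strict complementarity, a second order condition and an upper level qualification hold there. Exactness rests on lower level duality. Nonconvex lower levels are usually treated by sequences of approximating problems, as in [4, 10].

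The classical exact tool without convexity is local reduction [9]. Generically, versions of it apply at the local minimizers [7] and at the KKT points [11] of a given objective. At other feasible points it can fail in a stable way, because maximizers of the lower level split and merge. This local structure was studied with singularity theory by Jongen and Zwier [12]. A lifting of the whole feasible set has to cover such points.

Levin, Kileel and Boumal [14] study when second order stationary points of a smooth lifting are mapped to stationary points. They verify this for structured sets, a prominent case being the factorization of Burer and Monteiro [2]. We know of no existence result of this kind for general semi-infinite constraints.

### 1.2 Contribution and overview

We prove that such liftings exist for almost all smooth GSIPs with bounded feasible and index sets. They can be chosen compact under lower level LICQ at the active indices. Convexity, strict complementarity and the lower level second order condition may all fail.

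Section 2 states the results. Section 3 shows that, under a higher order version of LICQ, the KKT conditions are equivalent to one linear matrix inequality with smooth coefficients. Section 4 shows that this qualification almost always holds once perturbation parameters are added to the variables. Section 5 turns such a matrix inequality into a compact lifting of a convex body. Sections 6 and 7 prove the main theorems, and Sect. 8 shows their limits.

Several ingredients are classical. We use versal unfoldings and the homotopy method [5, 15], Tougeron's codimension argument [20], and Hironaka's uniformization theorem [1]. Squares modulo a zero-dimensional ideal are used as in polynomial optimization [13, 16]. The idea of driving a redundant weight to zero appears in [8].

## 2 Faithful liftings

We use the symmetric notation of [6] and [3, Sect. 6]. Put $L=\{0,\dots,s\}$ and $\sigma=(\sigma_\ell)_{\ell\in L}=(g,-v_1,\dots,-v_s)$. Vector inequalities are meant componentwise. The set

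$$\widetilde M=\{x\in X\mid \text{there is no }y\in B\text{ with }\sigma(x,y)>0\}$$

is compact and contains $M$. The *active indices* of $x\in\widetilde M$ form the set

$$\Sigma_0(x)=\{y\in B\mid\sigma(x,y)\ge0\}.$$

**Assumption 2.1** We have $Y(x)\subset\operatorname{int}B$ for all $x\in X$, and $\widetilde M\subset\operatorname{int}X$.

**Assumption 2.2** For all $x\in\widetilde M$ and $y\in\Sigma_0(x)$, the gradients $\nabla_yv_\ell(x,y)$ with $v_\ell(x,y)=0$ are linearly independent.

By compactness, both assumptions persist under small $C^1$ perturbations. Together they imply $M=\widetilde M$, since then every active index is a limit of points with $v(x,y)<0$.

A *multiplier* at $y\in\Sigma_0(x)$ is a vector $\lambda\ge0$ with

$$\lambda_\ell\sigma_\ell(x,y)=0\quad(\ell\in L),\qquad D_y\sigma(x,y)^{\mathsf T}\lambda=0 .$$

Under Assumption 2.1, Gordan's theorem provides a nonzero multiplier at every active index. Let $\mathcal C(x)$ be the convex cone generated by all vectors $-D_x\sigma(x,y)^{\mathsf T}\lambda$, where $y$ is active and $\lambda$ is a multiplier at $y$. A point $x\in\widetilde M$ is a *KKT point* if $\nabla f(x)\in\mathcal C(x)$. This is the usual first order condition for GSIP.

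**Definition 2.3** A *lifting* consists of a smooth manifold $Z$ without boundary and a smooth map $\Phi:Z\to\mathbb R^n$ with $\Phi(Z)=\widetilde M$. It is *compact* if $Z$ is compact. A point $z\in Z$ is *second order stationary* for $f$ if $f\circ\Phi$ has zero gradient and positive semidefinite Hessian at $z$. The lifting is *faithful* if, for every $f\in C^2$, it maps every second order stationary point to a KKT point.

Faithfulness is the property "$2\Rightarrow1$" of [14], formulated with KKT points.

Every lifting can be written as a nonlinear program. Emb$Z$ed $Z$ as a closed submanifold of positive codimension in a Euclidean space. The boundary of a closed tubular neighborhood is a regular level set $\{h=0\}$. It projects submersively onto $Z$, and it is compact if $Z$ is. Composing $\Phi$ with this projection and extending it smoothly gives the problem

$$\boxed{\ \min_{x,z}f(x)\quad\text{s.t.}\quad x=\Phi(z),\quad h(z)=0.\ }$$

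It satisfies LICQ at every feasible point, and its standard second order necessary condition is second order stationarity.

Let $\mathcal P_d$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^L$ of degree at most $d$. For $c\in\mathcal P_d$ put $\sigma^c(x,y)=\sigma(x,y)+c(y)$, with corresponding sets $M^c$ and $\widetilde M^c$. Standard semi-infinite programs remain standard under these perturbations. Below, $d_0$ is a number which depends only on $n$, $m$ and $s$.

**Theorem 2.4** *Let $\sigma$ be smooth and $d\ge d_0$. For almost every $c\in\mathcal P_d$ such that $\sigma^c$ satisfies Assumptions 2.1 and 2.2, the following holds.*

*(a) The set $M^c$ has a compact faithful lifting $(Z,\Phi)$.*

*(b) For every $f\in C^2$ and almost every $a\in\mathbb R^n$, a point $z\in Z$ is second order stationary for $f_a(x)=f(x)+a^{\mathsf T}x$ if and only if $\Phi(z)$ is a local minimizer of $f_a$ on $M^c$.*

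In (b), every critical point of the lifted problem thus either lies over a local minimizer of GSIP or has a direction of negative curvature.

**Theorem 2.5** *Let $\sigma$ be smooth and $d\ge d_0$. For almost every $c\in\mathcal P_d$ such that $\sigma^c$ satisfies Assumption 2.1, the set $\widetilde M^c$ is the closure of $M^c$ and has a faithful lifting $(Z,\Phi)$. Some compact subset of $Z$ is mapped onto $\widetilde M^c$.*

In both proofs we first regard $c$ as an additional decision variable. The set $\widetilde M$ of this *enlarged problem* is

$$E=\{(x,c)\mid x\in\widetilde M^c\},$$

and we write $\mathcal C(x,c)$ for its cones.

To return to fixed $c$ we need a notion which is inherited by slices. For a smooth map $\Phi$ into a Euclidean space, let $W_\Phi(z)$ be the set of vectors $\xi$ such that $z$ is a critical point of $\xi^{\mathsf T}\Phi$ and the Hessian of $\xi^{\mathsf T}\Phi$ is positive semidefinite on $\ker D\Phi(z)$. Under diffeomorphisms of the target, the elements of $W_\Phi(z)$ transform as gradients do.

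**Lemma 2.6** *Let $\Phi=(\Phi_1,\Phi_2):Z\to E$ be smooth, and let $O$ be an open set of perturbations. Suppose that $\Phi(Z)$ contains all $(x,c)\in E$ with $c\in O$, and that $W_\Phi(z)\subset\mathcal C(\Phi(z))$ whenever $\Phi_2(z)\in O$. Then $(\Phi_2^{-1}(c),\Phi_1)$ is a faithful lifting of $\widetilde M^c$ for almost every $c\in O$.*

*Proof* By Sard's theorem, almost every $c$ is a regular value of $\Phi_2$. For such $c$, let $z$ be second order stationary for $f$ on $\Phi_2^{-1}(c)$, and put $x=\Phi_1(z)$. For some $\mu$, the function $f\circ\Phi_1+\mu^{\mathsf T}\Phi_2$ is critical at $z$, with positive semidefinite Hessian on $\ker D\Phi_2(z)$. On $\ker D\Phi(z)$ this Hessian equals that of $\xi^{\mathsf T}\Phi$, where $\xi=(\nabla f(x),\mu)$. Hence $\xi\in\mathcal C(x,c)$. The $x$-part of this inclusion is the KKT condition. □

## 3 A matrix inequality for the KKT conditions

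This section is local. The variable $x$ ranges over an open set on which $Y(x)\subset\operatorname{int}B$, and $X$ plays no role. The results therefore also apply to enlarged problems.

Let $\mathcal E_y$ be the ring of germs of smooth functions at $y\in\mathbb R^m$, with maximal ideal $\mathfrak m_y$. Let $T(x,y)\subset\mathcal E_y^L$ be the submodule generated by

$$\sigma_\ell(x,\cdot)e_\ell\quad(\ell\in L),\qquad \partial_{y_j}\sigma(x,\cdot)\quad(1\le j\le m). \tag{1}$$

It consists of the infinitesimal changes of $\sigma(x,\cdot)$ which come from rescaling the constraints and from changing the index coordinates.

**Definition 3.1** The *versality constraint qualification* (VCQ) holds at $x\in\widetilde M$ if $\Sigma_0(x)$ is finite and the classes of $\partial_{x_1}\sigma(x,\cdot),\dots,\partial_{x_n}\sigma(x,\cdot)$ span the real vector space

$$\bigoplus_{y\in\Sigma_0(x)}\mathcal E_y^L/T(x,y).$$

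At a nondegenerate lower level maximizer the summand is one-dimensional. If all active indices are of this type, VCQ is LICQ for the locally reduced problem.

Let VCQ hold at $\bar x$, with $\Sigma_0(\bar x)=\{y^1,\dots,y^q\}$. We write $\mathcal E$ for the ring of smooth germs at $\bar x$, $\mathfrak m$ for its maximal ideal, and $\mathcal R_i$ for the ring of smooth germs at $(\bar x,y^i)$. Let $\mathcal T_i\subset\mathcal R_i^L$ be generated by (1), now with variable $x$. The sign $\equiv$ denotes congruence in $\bigoplus_i\mathcal R_i^L$ modulo $\bigoplus_i\mathcal T_i$.

**Lemma 3.2** *(a) For every $h\in\bigoplus_i\mathcal R_i^L$ there is $\theta\in\mathcal E^n$ with $D_x\sigma\,\theta\equiv h$. This remains true if $\sigma$, $h$ and $\theta$ depend smoothly on a further parameter $\tau$ near zero, with VCQ assumed at $\tau=0$.*

*(b) There are monic polynomials $\pi_{ij}\in\mathcal E[y_j]$ of a common degree $D$, with $\pi_{ij}(\bar x,y_j)=(y_j-y^i_j)^D$, such that the ideal $I_i=(\pi_{i1},\dots,\pi_{im})\subset\mathcal R_i$ satisfies $I_i\mathcal R_i^L\subset\mathcal T_i$. Every element of $\mathcal R_i$ is congruent modulo $I_i$ to an element of $\mathcal E[y]$.*

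*Proof* The Malgrange preparation theorem [5, Chap. IV] states that a finitely generated $\mathcal R_i$-module $\mathcal Q$ with $\dim\mathcal Q/\mathfrak m\mathcal Q<\infty$ is finitely generated over $\mathcal E$. By VCQ it applies to $\mathcal Q_i=\mathcal R_i^L/\mathcal T_i$. By VCQ and Nakayama's lemma, the $\partial_{x_k}\sigma$ generate $\bigoplus_i\mathcal Q_i$ over $\mathcal E$. The same argument works over the ring of germs in $(x,\tau)$. This proves (a).

Some power $(y_j-y^i_j)^k$ annihilates the finite-dimensional module $\mathcal Q_i/\mathfrak m\mathcal Q_i$. By the Cayley-Hamilton theorem, $\mathcal Q_i$ is annihilated by a monic polynomial in this power whose other coefficients lie in $\mathfrak m$. Multiplying by powers of $y_j-y_j^i$ makes the degrees equal. The last assertion is the preparation theorem for $\mathcal R_i/I_i$. □

We call a smooth vector field $\theta$ *inward* if, near every $(x,y)$ with $x\in\widetilde M$ in its domain and $y\in\Sigma_0(x)$, we have

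$$D_x\sigma\,\theta=D_y\sigma\,\chi+A\sigma-b. \tag{2}$$

Here $\chi$, $A$ and $b$ are smooth, $b\ge0$, and the off-diagonal entries of $A$ are nonpositive. Sums of inward fields are inward. So are their products with nonnegative smooth functions.

**Lemma 3.3** *Let $\theta$ be inward. Then $\xi^{\mathsf T}\theta(x)\ge0$ for all $x\in\widetilde M$ and $\xi\in\mathcal C(x)$, and the forward flow of $\theta$ maps $\widetilde M$ into itself.*

*Proof* Multiplying (2) by a multiplier gives $\lambda^{\mathsf T}D_x\sigma\,\theta\le0$. This is the first assertion.

As $\widetilde M$ is closed, it suffices to prove the second for short times. Let $x(\cdot)$ be a trajectory with $x(0)\in\widetilde M$. By a partition of unity, (2) holds on a neighborhood of $\{x(0)\}\times\Sigma_0(x(0))$. Suppose that $\sigma(x(\tau),y_\tau)>0$ for arbitrarily small $\tau>0$ and points $y_\tau\in B$. Then $y_\tau$ approaches $\Sigma_0(x(0))$.

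For small $\tau$, solve $\dot y=-\chi(x,y)$ backward from $y(\tau)=y_\tau$ to time zero. Along this curve $\dot\sigma=A\sigma-b$. As long as $\sigma\ge0$, the backward derivative of $\sigma_\ell$ is at least $-A_{\ell\ell}\sigma_\ell$. So $\sigma$ stays positive up to time zero, which contradicts $x(0)\in\widetilde M$. □

Although $\mathcal C(x)$ jumps with the active set, it has a description which depends smoothly on $x$.

**Theorem 3.4** *Let VCQ hold on a compact set $\Gamma\subset\widetilde M$, and let $U$ be a neighborhood of $\Gamma$. There is a smooth map $\zeta(x,u)\in\mathbb R^n$, which is a quadratic form in $u\in\mathbb R^k$, with the following properties. Each field $\zeta(\cdot,u)$ is inward and supported in a fixed compact subset of $U$. For all $x\in\widetilde M$ near $\Gamma$,*

$$\mathcal C(x)=\{\xi\mid\xi^{\mathsf T}\zeta(x,u)\ge0\text{ for all }u\in\mathbb R^k\}. \tag{3}$$

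*Proof* The inclusion "$\subset$" holds for any family of inward fields by Lemma 3.3. It therefore suffices to construct $\zeta$ near one point $\bar x\in\Gamma$. Finitely many local families can then be multiplied by nonnegative cutoff functions and added, each with its own variables $u$.

*Step 1: The fields.* Let $b_\alpha$ run through the monomials in $y$ of degree less than $D$ in each variable. Write $e_{i\ell}$ for the unit vector $e_\ell$ in the $i$-th summand. By Lemma 3.2(a), choose fields $\theta_{i\ell\alpha}$ with $D_x\sigma\,\theta_{i\ell\alpha}\equiv b_\alpha e_{i\ell}$.

For $h\in\bigoplus_i\mathcal E[y]^L$, let $\sum h_{i\ell\alpha}(x)b_\alpha e_{i\ell}$ be the remainder after polynomial division of the $i$-th summand by $\pi_{i1},\dots,\pi_{im}$. Put $\theta[h]=\sum h_{i\ell\alpha}\theta_{i\ell\alpha}$. The map $h\mapsto\theta[h]$ is $\mathcal E$-linear, and $D_x\sigma\,\theta[h]\equiv h$.

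For $\sigma_\ell$ and each of its first partial derivatives, fix a representative in $\mathcal E[y]$ modulo $I_i$, and mark it by a hat. Consider the fields

$$\pm\big(e_k-\theta[\widehat{\partial_{x_k}\sigma}]\big), \tag{4}$$

$$\pm\theta[b_\alpha\hat\sigma_\ell e_{i\ell}],\qquad\pm\theta\Big[b_\alpha\sum_\ell\widehat{\partial_{y_j}\sigma_\ell}\,e_{i\ell}\Big], \tag{5}$$

$$-\theta[p^2e_{i\ell}],\qquad-\theta[p^2\hat\sigma_{\ell'}e_{i\ell}],\qquad\text{where } p=\sum_\alpha u_\alpha b_\alpha. \tag{6}$$

All indices run through their full ranges. The fields (4) and (5) satisfy $D_x\sigma\,\theta\equiv0$. For those in (6), $D_x\sigma\,\theta$ is congruent to $-p^2e_{i\ell}$ or to $-p^2\sigma_{\ell'}e_{i\ell}$.

Only finitely many identities between germs are involved, and for $x$ near $\bar x$ all active indices are near the points $y^i$. Hence all these fields are inward on one neighborhood of $\bar x$. We multiply each field in (4) and (5) by the square of a new variable, use separate variables in each field in (6), and let $\zeta$ be the sum.

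*Step 2: Recovering the multipliers.* Fix $x\in\widetilde M$ near $\bar x$, and let $\xi$ belong to the right hand side of (3). The algebra

$$\mathcal A_i=\mathbb R[y]/(\pi_{i1}(x,\cdot),\dots,\pi_{im}(x,\cdot))$$

has the basis $(b_\alpha)$. Define linear functionals on it by $w_{i\ell}(b_\alpha)=-\xi^{\mathsf T}\theta_{i\ell\alpha}(x)$. Then

$$\xi^{\mathsf T}\theta[h](x)=-\sum_{i,\ell}w_{i\ell}\big(h_{i\ell}(x,\cdot)\big).$$

By (6), each $w_{i\ell}$ is nonnegative on squares.

The algebra $\mathcal A_i$ is a product of local algebras with residue field $\mathbb R$ or $\mathbb C$. In each factor, an element whose residue is a nonzero square is itself a square, by the binomial series. In a complex factor, every unit and its negative are squares, so $w_{i\ell}$ vanishes there. In a real factor, $1+\tau\nu$ is a square for every nilpotent $\nu$ and every real $\tau$, so $w_{i\ell}(\nu)=0$. Consequently

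$$w_{i\ell}(p)=\sum_y\lambda_\ell(y)p(y),\qquad\lambda_\ell(y)\ge0,$$

where $y$ runs through the real common zeros of the $\pi_{ij}(x,\cdot)$. These zeros are near $y^i$, and at them the hats may be dropped.

Now use the idempotent of the factor belonging to $y$. It is a linear combination of the $b_\alpha$, so (5) gives

$$\lambda_\ell(y)\sigma_\ell(x,y)=0,\qquad D_y\sigma(x,y)^{\mathsf T}\lambda(y)=0 .$$

Taking it as $p$ in (6) gives $\lambda_\ell(y)\sigma_{\ell'}(x,y)\ge0$ for all $\ell,\ell'$. Thus, whenever $\lambda(y)\ne0$, the index $y$ is active and $\lambda(y)$ is a multiplier. Finally, (4) gives

$$\xi=-\sum_yD_x\sigma(x,y)^{\mathsf T}\lambda(y)\in\mathcal C(x).\qquad\square$$

VCQ also makes the feasible set rigid, which yields a first parametrization.

**Lemma 3.5** *Let VCQ hold on a compact set $\Gamma\subset\widetilde M$.*

*(a) Let $\sigma_\tau$ be a smooth family which equals $\sigma$ at $\tau=0$, with sets $\widetilde M_\tau$. There are a neighborhood $U_0$ of $\Gamma$ and, for small $|\tau|$, diffeomorphisms $\Psi_\tau$ of $U_0$ onto open sets such that $x\in\widetilde M$ if and only if $\Psi_\tau(x)\in\widetilde M_\tau$. They depend smoothly on $\tau$, and $\Psi_0=\mathrm{id}$.*

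*(b) For every neighborhood $U$ of $\Gamma$ there are a neighborhood $U_1$ of $\Gamma$, a compact manifold $N$ and a smooth map $\psi$ with $\widetilde M\cap U_1\subset\psi(N)\subset\widetilde M\cap U$.*

*Proof* Near each point of $\Gamma\times\{0\}$, Lemma 3.2(a) gives $\theta(x,\tau)$ with $D_x\sigma_\tau\theta+\partial_\tau\sigma_\tau\equiv0$. Both fields $\pm(\theta,1)$ are then inward for the problem in the variables $(x,\tau)$. Patch these fields by a partition of unity. By Lemma 3.3, the resulting flow proves (a).

For (b), cut off $\sigma$ outside a large compact set, and let $\sigma_\tau$ be its convolution in $(x,y)$ with the Gaussian of variance $\tau^2$. This family is smooth in $\tau$, and $\sigma_\tau$ is real analytic for $\tau\ne0$. Fix a small $\tau\ne0$. Then $\widetilde M_\tau$ is subanalytic.

Intersect $\widetilde M_\tau$ with a finite union of closed balls in $\Psi_\tau(U_0\cap U)$ whose interiors cover $\Psi_\tau(\Gamma)$. Every compact subanalytic set is the image of a compact analytic manifold under an analytic map [1, Theorem 0.1]. Compose such a map with $\Psi_\tau^{-1}$. □

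## 4 Genericity of the constraint qualification

We do not claim that VCQ is generic for the original problem. It is enough to have it for the enlarged one.

Under Assumptions 2.1 and 2.2, each active index is a lower level maximizer with $g(x,y)=0$ and has a unique multiplier with $\lambda_0=1$. We call $x\in M$ *regular* if every active index satisfies strict complementarity, and the Hessian of the lower level Lagrangian is nonsingular on the tangent space of its active constraints.

**Proposition 4.1** *There is $d_0=d_0(n,m,s)$ such that, for $d\ge d_0$ and almost every $c\in\mathcal P_d$ for which $\sigma^c$ satisfies Assumption 2.1, the following holds.*

*(a) For $x\in\widetilde M^c$, distinct active indices $y^i$ and nonzero multipliers $\lambda^i$, the vectors $D_x\sigma^c(x,y^i)^{\mathsf T}\lambda^i$ are linearly independent. In particular, there are at most $n$ active indices.*

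*(b) The enlarged problem satisfies VCQ on $\widetilde M^c\times\{c\}$.*

*(c) If Assumption 2.2 holds as well, the pairs $(x,\xi)$ with $x\in M^c$ not regular and $\xi\in\mathcal C(x)$ are covered by finitely many smooth images of manifolds of dimension less than $n$.*

*Proof* We first bound the order of the singularities, following Tougeron [20]. For a map germ at $0\in\mathbb R^m$, define $T$ by (1) and put

$$\mu_k=\dim\mathcal E_0^L/(T+\mathfrak m_0^k\mathcal E_0^L).$$

This number depends only on the $k$-jet, and the jets with $\mu_k\ge k$ form an algebraic set $V_k$. If $\mu_k<k$, then $\mu_i=\mu_{i+1}$ for some $i<k$, and Nakayama's lemma gives

$$\mathfrak m_0^k\mathcal E_0^L\subset T. \tag{7}$$

In particular, $V_{k'}$ lies over $V_k$ for $k'>k$.

We claim that $\operatorname{codim}V_k\to\infty$. It suffices to prove this for complex jets. Given a polynomial map $p$ of degree at most $k$, consider

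$$\tilde p_\ell=p_\ell+\sum_ja_{\ell j}y_j^{k+1}.$$

At each $y\ne0$ this is a submersion in $a$. By Sard's theorem we can choose $a$ such that zero is a regular value of every subsystem of $\tilde p$ on $\mathbb C^m\setminus\{0\}$. The generators (1) then span $\mathbb C^L$ at each $y\neq0$. By the Nullstellensatz, their cokernel has finite dimension. So the $k'$-jet of $\tilde p$ lies outside $V_{k'}$ for large $k'$.

Apply this to one point in each irreducible component of $V_k$. As the preimages of these components are irreducible, we obtain $\operatorname{codim}V_{k'}>\operatorname{codim}V_k$ for large $k'$. This proves the claim.

Fix $k\ge2$ with $\operatorname{codim}V_k>n+m$, and put $d_0=(n+1)(k+1)$. Polynomials of degree $d_0$ interpolate arbitrary $k$-jets at any $n+1$ distinct points. Hence, for $q\le n+1$, the map which sends $(x,y^1,\dots,y^q,c)$, with distinct $y^i$, to the $k$-jets of $\sigma^c(x,\cdot)$ at these points is a submersion. For almost every fixed $c$, it is transversal to the strata of any finitely many given semialgebraic sets.

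(a) For almost every $c$, and all $J_1,\dots,J_q\subset L$ with $q\le n+1$, zero is a regular value of

$$(x,y^1,\dots,y^q)\mapsto\big(\sigma^c_\ell(x,y^i)\big)_{i\le q,\ \ell\in J_i}.$$

Take $J_i$ to be the support of $\lambda^i$. A linear relation among the vectors in (a) would make the rows of the Jacobian dependent.

(b) For almost every $c$, no jet of $\sigma^c(x,\cdot)$ lies in $V_k$, so (7) holds at all $(x,y)$. By (a) and interpolation, the derivatives with respect to $c$ alone span the space in Definition 3.1.

(c) Fix an active set $J$ of lower level constraints. Consider the jets with $g=0$, $v_J=0$, independent gradients $\nabla_yv_J$, and $\nabla_yg$ in their span. They form a manifold of codimension $m+1$, on which the normalized multiplier is smooth. Those with a vanishing multiplier component in $J$, or with a singular restricted Hessian, form a semialgebraic set of codimension at least $m+2$.

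Thus the tuples $(x,y^1,\dots,y^q)$ which consist of a nonregular point and all its active indices lie in finitely many manifolds of dimension at most

$$n+qm-q(m+1)-1=n-q-1.$$

The cone $\mathcal C(x)$ adds $q$ smooth parameters. □

## 5 Lifting of convex bodies

The map $\psi$ from Lemma 3.5 may have many spurious local minimizers. By (3), adding $\zeta(\cdot,u)$ removes them at $u=0$. However, if $u$ ranges over a compact set, new ones may appear at $u\ne0$. We now remove these as well, for convex sets.

The idea is to use convex combinations with a redundant point. A small concave term makes one weight vanish. A small superharmonic term then moves the corresponding point to a position where it offers descent.

**Proposition 5.1** *Let $N$ be a compact manifold, let $\psi:N\to\mathbb R^r$ be smooth, and let $K=\operatorname{conv}\psi(N)$ have nonempty interior. Let $\zeta(p,u)\in\mathbb R^r$ be smooth and a quadratic form in $u\in\mathbb R^k$, with*

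$$\operatorname{dist}(p+\zeta(p,u),K)\le C_0|u|^4\qquad(p\in K,\ |u|\le1). \tag{8}$$

*Then there are a compact manifold $Z$ and a smooth map $\Phi$ with $\Phi(Z)=K$ such that $\xi^{\mathsf T}\zeta(\Phi(z),u)\ge0$ for all $z\in Z$, $\xi\in W_\Phi(z)$ and $u\in\mathbb R^k$.*

*Proof* We may assume that $K$ contains the unit ball. We may also assume that $N$ is connected and of positive dimension. Indeed, list its components $N_1,\dots,N_J$, with a repetition if needed to have $J\ge2$, and use the map $\sum_j\alpha_j^2\psi(\omega_j)$ on $\mathbb S^{J-1}\times\prod_jN_j$.

*Step 1: An inward displacement.* For a constant $C\ge C_0+2$, put

$$R(p,u)=(1-C|u|^4)(p+\zeta(p,u)).$$

We work with $p\in K$, $|u|\le u_0$ and $w\in\mathbb R^r$, $|w|\le2$, where $Cu_0^2\le1$. By (8), $R(p,u)\in(1-2|u|^4)K$, and hence

$$R(p,u)+|u|^6w\in K. \tag{9}$$

Define

$$\eta=-D_pR(p,u)^{\mathsf T}w,\qquad\gamma=\eta^{\mathsf T}p-\min_{p'\in K}\eta^{\mathsf T}p' .$$

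We claim that, if $C$ is large and then $u_0$ is small,

$$|w|\ge\tfrac34\ \text{ and }\ \gamma\le|u|^4\quad\Longrightarrow\quad-w^{\mathsf T}D_uR(p,u)u\ge|u|^4 . \tag{10}$$

With constants independent of $C$, we have

$$\eta=-w+O(|u|^2),\qquad D_uR\,u=2\zeta-4C|u|^4p+O(|u|^4)=O(|u|^2).$$

By (8), $\eta^{\mathsf T}\zeta\ge-\gamma-O(|u|^4)$. Moreover, $\eta^{\mathsf T}p\le\gamma-|\eta|\le-\frac12$ for small $u$. Therefore

$$-w^{\mathsf T}D_uR\,u\ge2C|u|^4-O(|u|^4),$$

which proves (10). We fix $C$. Below, $u_0$ has to be small compared with finitely many further constants. None of them depends on the function $P$ constructed next.

*Step 2: A steering function.* Let $\mathcal D$ be the set of the above triples $a=(p,u,w)$ with $u\ne0$. For each $a\in\mathcal D$, the minimum of $\eta(a)^{\mathsf T}p'$ over $K$ is attained on $\psi(N)$. By continuity, there are countably many smooth functions $\rho_j(a)\ge0$ and nonempty open sets $B_j\subset N$ with the following properties. Each $\rho_j$ has compact support in $\{u\ne0\}$, the sets $\{\rho_j>0\}$ cover $\mathcal D$, and

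$$\eta(a)^{\mathsf T}\psi(\omega)\le\min_{p'\in K}\eta(a)^{\mathsf T}p'+|u|^6\qquad\text{if }\rho_j(a)>0,\ \omega\in B_j. \tag{11}$$

Give $N$ a Riemannian metric. As $N$ is compact and connected, every smooth function of mean zero is a Laplacian. So there are smooth functions $H_j$ with $\Delta H_j=-1$ outside $B_j$. For $t$ in the unit simplex of $\mathbb R^{r+2}$ and $\omega\in N^{r+2}$, put

$$P(p,u,w,t,\omega)=\sum_j\kappa_j\,\rho_j(p,u,w)\Big(\sum_{i=1}^{r+2}H_j(\omega_i)-|t|^2\Big).$$

Choose $\kappa_j>0$ so small that the series converges with all derivatives, and that

$$|P|+|\nabla P|\le|u|^6 . \tag{12}$$

*Step 3: The lifting.* Its variables are $\alpha\in\mathbb S^{r+1}$, $\omega\in N^{r+2}$, a pair $(u,u')\in\mathbb R^{k+1}$ with $|u|^2+u'^2=u_0^2$, and a pair $(w,w')\in\mathbb R^{r+1}$ with $|w|<2$. Put

$$t_i=\alpha_i^2,\qquad p=\sum_it_i\psi(\omega_i).$$

We define $Z$ and $\Phi$ by

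$$|w|^2+w'^2+P=1,\qquad\Phi=R(p,u)+|u|^6w .$$

By (12), $|w|^2+w'^2$ is close to one on $Z$, and the defining equation has a positive radial derivative in $(w,w')$. So $Z$ is a compact manifold. By (9), $\Phi(Z)\subset K$. Equality follows from Carathéodory's theorem by taking $u=0$.

Let $z\in Z$ and $\xi\in W_\Phi(z)$. If $u=0$ at $z$, then for each $\dot u\in\mathbb R^k$ there is a curve through $z$ with $\alpha,\omega$ fixed and $u=\tau\dot u$. Along it,

$$\Phi=p+\tau^2\zeta(p,\dot u)+O(\tau^4).$$

Hence $\xi^{\mathsf T}\zeta(p,\dot u)\ge0$, as required. It remains to show that $u\ne0$ implies $\xi=0$.

*Step 4: Points with $u\ne0$.* Suppose that $u\neq0$ and $\xi\ne0$. Use $x=\Phi$ as a variable in place of $w=(x-R(p,u))/|u|^6$, and collect $\alpha,\omega,u,u'$ in a variable $\vartheta$. Near $z$, the manifold $Z$ is given by

$$G(x,\vartheta)+w'^2=0,\qquad G=|w|^2+P-1.$$

Criticality of $\xi^{\mathsf T}x$ gives a multiplier $\mu$ with

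$$\xi+\mu\nabla_xG=0,\qquad\mu\nabla_\vartheta G=0,\qquad\mu w'=0 .$$

Thus $\mu\ne0$, $w'=0$ and $|w|\ge\frac34$, and all directions in $(\vartheta,w')$ belong to $\ker D\Phi(z)$. The second order condition in $w'$ gives $\mu>0$. So $\vartheta$ is a second order stationary point of $G(x,\cdot)$. We contradict this by four variations.

(i) Suppose that all $t_i$ are positive. The $r+2$ points $\psi(\omega_i)$ are affinely dependent, so $t$ can move along a line on which $p$, and hence $w$, is constant. On this line $G$ has a negative second derivative, because of the term $-|t|^2$. Hence $t_i=0$ for some $i$.

(ii) For this $i$, the function $G$ depends on $\omega_i$ only through $\sum_j\kappa_j\rho_jH_j(\omega_i)$. The Laplacian of this sum must be nonnegative at $\omega_i$. So $\omega_i\in B_j$ for some $j$ with $\rho_j>0$, and (11) applies to $\omega_i$.

(iii) Along the curve $\sqrt{1-\tau^2}\,\alpha+\tau e_i$, the point $p$ changes by $\tau^2(\psi(\omega_i)-p)$. By (12), the coefficient of $\tau^2$ in $G$ is

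$$|u|^{-6}\big(2\eta^{\mathsf T}(\psi(\omega_i)-p)+O(|u|^6)\big).$$

It must be nonnegative. Together with (11) this gives $\gamma=O(|u|^6)$, and so $\gamma\le|u|^4$.

(iv) By (10) and (12), for fixed $x$, $\alpha$ and $\omega$,

$$D_uG\,u=|u|^{-6}\big(-2w^{\mathsf T}D_uR\,u+O(|u|^6)\big)>0 .$$

If $|u|<u_0$, this contradicts criticality. If $|u|=u_0$, then $G$ has a negative second derivative along the curve $(u\cos\tau,u_0\sin\tau)$, which is again a contradiction. □

## 6 Lifting under lower level LICQ

Under Assumption 2.2, a quadratic change of variables makes the preceding result applicable to the enlarged problem.

**Proposition 6.1** *Let $\mathcal P$ be a finite-dimensional space of polynomial perturbations which contains the constant perturbations of $g$. Let $\sigma^{\bar c}$ satisfy Assumptions 2.1 and 2.2, and let the enlarged problem satisfy VCQ on $\Gamma=M^{\bar c}\times\{\bar c\}$. Then $M^c$ has a compact faithful lifting for almost every $c\in\mathcal P$ near $\bar c$.*

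*Proof* If $\Gamma$ is empty, then so is $M^c$ for $c$ near $\bar c$. Assume $\Gamma\ne\emptyset$. Write $(x,c)=(p,\tau)$, where $\tau$ is the constant added to $g$. The constraints then have the form $g_0(p,y)+\tau$ and $v(p,y)$.

*Step 1: Convexification.* We claim that there are a neighborhood $U$ of $\Gamma$ and a constant $\beta$ with the following property. If $(\hat p,\hat\tau)=\sum_it_i(p_i,\tau_i)$ is a convex combination of points of $E\cap U$, then

$$(\hat p,\hat\tau-\beta V)\in E,\qquad\text{where }V=\sum_it_i|p_i-\hat p|^2 . \tag{13}$$

Let $y\in B$ satisfy $v(\hat p,y)<0$ and $g_0(\hat p,y)+\hat\tau>0$. We must show that $g_0(\hat p,y)+\hat\tau\le\beta V$. If $V$ exceeds a fixed positive number, this holds for large $\beta$.

If $V$ and $U$ are small, then $(\hat p,\hat\tau)$ is near $\Gamma$. By compactness, $(\hat p,\hat\tau,y)$ is then near a point of $\Gamma$ paired with one of its active indices. Keep the values of the lower level constraints which are active there constant, and apply the implicit function theorem. This gives a smooth map $y(p)\in B$ for $|p-\hat p|\le\delta$, with $y(\hat p)=y$ and $v(p,y(p))<0$. By Assumption 2.2 and compactness, $\delta$ and a $C^2$ bound for $h(p)=g_0(p,y(p))$ can be chosen uniformly.

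For large $\beta$ we now have

$$h(\hat p)+Dh(\hat p)(p_i-\hat p)+\tau_i\le\beta|p_i-\hat p|^2\qquad\text{for all }i .$$

For $|p_i-\hat p|\le\delta$ this follows from $h(p_i)+\tau_i\le0$. For the other $i$ it holds because the left hand side is bounded. Averaging with the weights $t_i$ proves (13).

With the diffeomorphism $S(p,\tau)=(p,\tau-\beta|p|^2)$, statement (13) says that

$$\operatorname{conv}S(E\cap U)\subset S(E).$$

*Step 2: The lifting.* By Lemma 3.5(b), choose an open neighborhood $U_1$ of $\Gamma$ and a map $\psi$ with $E\cap U_1\subset\psi(N)\subset E\cap U$. The set $K=\operatorname{conv}S(\psi(N))$ satisfies

$$E\cap U_1\subset S^{-1}(K)\subset E.$$

It has interior points, as one sees by lowering $\tau$ slightly at a point of $\Gamma$.

Take $\zeta$ from Theorem 3.4, with support in $U_1$. By Lemma 3.3, the forward flow of $\zeta(\cdot,u)$ maps $S^{-1}(K)$ into itself. Transport the fields by $S$. Their time-one flows map $K$ into itself and differ from one Euler step by $O(|u|^4)$. So (8) holds.

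Apply Proposition 5.1 and compose with $S^{-1}$. This gives a smooth map $\Phi$ from a compact manifold into $E$ whose image contains $E\cap U_1$. By (3), $W_\Phi(z)\subset\mathcal C(\Phi(z))$ whenever $\Phi(z)$ is near $\Gamma$. For $c$ near $\bar c$, the whole set $M^c\times\{c\}$ is near $\Gamma$. Lemma 2.6 finishes the proof. □

*Proof of Theorem 2.4* (a) By Proposition 4.1(b), Proposition 6.1 applies at almost every $\bar c$ for which the two assumptions hold. Countably many of the resulting neighborhoods cover these points.

(b) We may assume that $c$ has the properties in Proposition 4.1, and we omit it from the notation. Preimages of local minimizers are local minimizers, so they are second order stationary. It remains to prove the converse.

A point $x$ is a KKT point of $f_a$ if and only if $a=\xi-\nabla f(x)$ for some $\xi\in\mathcal C(x)$. By Proposition 4.1(c), all KKT points are therefore regular for almost every $a$.

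Consider a regular point with $q$ active indices. By the implicit function theorem, as in the reduction lemma [9], $M$ is described near it by $q$ smooth inequalities. Their gradients are independent by Proposition 4.1(a). So there are local coordinates $\chi$ with

$$M=\{\chi_1\ge0,\dots,\chi_q\ge0\}.$$

Let $F=\{\chi_1=\dots=\chi_q=0\}$. Countably many such sets $F$ cover the regular points, so it suffices to treat one.

The KKT points on $F$ correspond to the preimages of $a$ with $\mu\ge0$ under the $C^1$ map

$$F\times\mathbb R^q\to\mathbb R^n,\qquad(x,\mu)\mapsto\sum_{i\le q}\mu_i\nabla\chi_i(x)-\nabla f(x). \tag{14}$$

As in [18], Sard's theorem shows that, for almost every $a$, they have $\mu>0$ and a nonsingular Hessian of $f_a|_F$.

On the preimage of the chart in $Z$, put

$$h=\sum_{i\le q}\chi_i\circ\Phi\ge0,\qquad\pi=(\chi_i\circ\Phi)_{i>q}.$$

We claim that there is a null set $F'\subset F$ such that

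$$D\pi(z)\big(\ker D^2h(z)\big)=\mathbb R^{n-q}\qquad\text{whenever }\Phi(z)\in F\setminus F'. \tag{15}$$

Let $z$ be a zero of $h$ at which $D^2h$ has rank $\varrho$. Choose $\varrho$ first partial derivatives of $h$ with independent gradients. Near $z$ they define a submanifold $Z'$ which contains all zeros of $h$. At those zeros where the rank is $\varrho$, its tangent space is $\ker D^2h$. For each $\varrho$, countably many such manifolds cover the zeros of rank $\varrho$. Sard's theorem for the maps $\pi|_{Z'}$ proves (15).

The image of $F'\times\mathbb R^q$ under (14) is a null set, and we exclude these $a$ as well.

Now let $z$ be second order stationary, with $x=\Phi(z)\in F$. By (a), $x$ is a KKT point. For $i\le q$, the function $\chi_i\circ\Phi$ has zero gradient and positive semidefinite Hessian at $z$. Each of these Hessians vanishes on $\ker D^2h(z)$. For $\dot z$ in this kernel, the chain rule therefore gives

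$$0\le D^2(f_a\circ\Phi)(z)[\dot z,\dot z]=D^2(f_a|_F)(x)[D\pi\,\dot z,D\pi\,\dot z].$$

By (15) and nonsingularity, the Hessian of $f_a|_F$ is positive definite. Together with $\mu>0$, this makes $x$ a strict local minimizer. □

If the given problem itself satisfies VCQ, no perturbation is needed.

**Corollary 6.2** *Let Assumptions 2.1 and 2.2 hold, and let VCQ hold on $M$. Then $M$ has a compact faithful lifting.*

*Proof* Apply Proposition 6.1 to the constant perturbations of $g$. For some small constant $\tau$, the set $M^\tau$ has a compact faithful lifting $\Phi$. By Lemma 3.5(a), $\Psi_\tau^{-1}\circ\Phi$ is a lifting of $M$.

Under Assumption 2.2, each KKT point is stationary with respect to the tangent cone. Indeed, continue an active index to a smooth selection $y(x)\in Y(x)$ with the same active constraints. The function $g(x,y(x))$ is nonpositive on the feasible set, and its gradient is $D_x\sigma^{\mathsf T}\lambda$ for the normalized multiplier.

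This stationarity is invariant under diffeomorphisms. So if $x\in M$ is the image of a second order stationary point, then $\nabla f(x)$ is nonnegative on the tangent cone of $M$. By Lemma 3.3, this cone contains all vectors $\zeta(x,u)$. By (3), $x$ is a KKT point. □

## 7 Lifting without a lower level constraint qualification

Without Assumption 2.2, the feasible set may have re-entrant corners, and (13) may fail. Theorem 3.4 remains available, and it yields a lifting in which the additional variables range over open balls.

*Proof of Theorem 2.5* Proposition 4.1(a) implies the symmetric Mangasarian-Fromovitz constraint qualification of [6]: zero is not a convex combination of vectors $D_x\sigma^c(x,y)^{\mathsf T}\lambda$ with $y$ active and $\lambda$ a multiplier whose components sum to one. For bounded index sets, this condition on $\widetilde M^c$ implies that $\widetilde M^c$ is the closure of $M^c$ [6, Theorem 1.4].

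Let $\bar c$ have the properties in Proposition 4.1, and put $\Gamma=\widetilde M^{\bar c}\times\{\bar c\}$. We work with the enlarged problem and write $p=(x,c)$.

Near each point of $\Gamma$, Lemma 3.2(a) gives a field $\theta$ with $D_p\sigma\,\theta\equiv-(1,\dots,1)$. On a smaller neighborhood, $\theta+w$ is inward for all small constant vectors $w$. Patching gives a compactly supported field $\theta$ and a cutoff function $\rho$, equal to one near $\Gamma$, such that $\theta+\rho w$ is inward for small $w$.

Take $\zeta$ from Theorem 3.4. Let $U$ be a neighborhood of $\Gamma$ on which $\rho=1$ and (3) holds, and take $\psi:N\to E\cap U$ from Lemma 3.5(b). Let $\Theta(p,u,\tau,w)$ be the time-one flow of $\zeta(\cdot,u)+\tau\theta+\rho w$, started at $p$. For $\omega\in N$, and for $u$ and $w$ in small open balls, define

$$\Phi(\omega,u,w)=\Theta\big(\psi(\omega),u,|u|^4,|u|^4w\big).$$

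By Lemma 3.3, its values lie in $E$.

Since $D_w\Theta(p,0,0,0)$ is the identity for $p\in U$, the map $\Phi$ is a submersion at small $u\ne0$. There $W_\Phi=\{0\}$. At $u=0$, the expansion

$$\Phi=\psi(\omega)+\zeta(\psi(\omega),u)+O(|u|^4)$$

and (3) give $W_\Phi\subset\mathcal C(\psi(\omega))$.

Lemma 2.6 now yields faithful liftings for almost all $c$ near $\bar c$. Their compact parts $\{u=0,\ w=0\}$ cover $\widetilde M^c$. A countable covering finishes the proof. □

## 8 Examples

In both examples, $X$ is the ball of radius two about the origin, $B=[-2,2]$ and $v(y)=y^2-1$. Assumptions 2.1 and 2.2 hold.

### 8.1 First order information does not suffice

One might hope that all KKT points of a lifted problem can be made meaningful if inequality constraints are allowed, as they are in [3]. This fails on an open set of data. Let

$$g(x,y)=-y^4-x_3y^2-x_2y-x_1+|x|^2 .$$

For every small perturbation $c$, the implicit function theorem gives a point $(\bar x,\bar y)$ near zero at which $g$ and its first three derivatives in $y$ vanish. As $\partial_y^4g<0$, the point $\bar x$ is feasible, with the single active index $\bar y$. The vectors $\nabla_xg$ and $\nabla_x\partial_yg$ are independent there.

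Suppose that $M^c$ is a $C^2$ image of a set described by finitely many $C^2$ equations and inequalities. Let the Mangasarian-Fromovitz constraint qualification hold at some preimage $\bar z$ of $\bar x$. Assume that, for every linear objective, $\bar z$ is a KKT point only if $\bar x$ is one.

By Farkas' lemma, the image of the linearized cone at $\bar z$ then contains the half space $\{\dot x\mid D_xg\,\dot x\le0\}$. Choose $\dot x$ with $D_xg\,\dot x=0$ and $D_x\partial_yg\,\dot x=1$. The local error bound under the constraint qualification [17] gives

$$\operatorname{dist}(\bar x+\tau\dot x,M^c)=O(\tau^2)\qquad(\tau\downarrow0).$$

But for small fixed $\varepsilon>0$, the value $g(\bar x+\tau\dot x,\bar y+\varepsilon\tau^{1/3})$ is at least a positive multiple of $\tau^{4/3}$. This is a contradiction.

### 8.2 Genericity cannot be dropped

Let

$$g(x,y)=6x_1y-y^6-x_2+|x|^2,\qquad\text{so that}\qquad M=\{x\mid x_2\ge5|x_1|^{6/5}+|x|^2\}.$$

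Both the lower level and the feasible set are convex. Nevertheless, $M$ has no faithful lifting, compact or not.

Let $\Phi=(\Phi_1,\Phi_2)$ be any lifting, and choose local coordinates with $\Phi(0)=0$. From $\Phi_2\ge5|\Phi_1|^{6/5}$ we obtain $D\Phi(0)=0$. Let $H_1$ and $H_2\succeq0$ be the two Hessians at zero.

For $e\in\ker H_2$ and arbitrary $w$, consider the curve $\tau e+\tau^2w$. Along it, $\Phi_2$ is $O(\tau^3)$ and nonnegative, hence $O(\tau^4)$. Thus $\Phi_1=O(|\tau|^{10/3})$, and the coefficient of $\tau^3$ in $\Phi_1$ vanishes. This coefficient is $w^{\mathsf T}H_1e$ plus a term independent of $w$. It follows that $H_1e=0$.

So $\ker H_2\subset\ker H_1$, and $H_2+\varepsilon H_1\succeq0$ for small $\varepsilon>0$. The lifted point is therefore second order stationary for $f(x)=x_2+\varepsilon x_1$. However, $\mathcal C(0)$ is the ray through $(0,1)$, so the origin is not a KKT point.

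## 9 Conclusions

For almost all smooth GSIPs with bounded feasible and index sets, lower level convexity is not needed for the existence of a smooth nondegenerate lifting of the closure of the feasible set whose second order stationary points lie over KKT points. The role of lower level duality is taken over by a matrix inequality which describes the KKT conditions across singularities of the lower level. Under lower level LICQ at the active indices, the lifted feasible set can be chosen compact. For almost every linear perturbation of the objective, its second order stationary points then correspond exactly to the local minimizers.

Two questions remain open. We do not know whether compactness can be achieved without lower level LICQ. Moreover, the construction uses uniformization and global information about the lower level, so it does not replace the explicit formulations of [3] in computations. It would be useful to identify nonconvex classes with small and explicit faithful liftings.
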